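# DEEPEST FUNCTIONS OF INTEGRATED DEPTH: SHARP REGULARITY AND POINTWISE CONSISTENCY

Claude

*Autonomous unpublished manuscript*

**Abstract.** The integrated halfspace depth of a continuous $\mathbb R^K$-valued random function is known to have a Borel maximizer. We determine how irregular this maximizer can be when it is essentially unique. If $K=1$, or if the marginals are absolutely continuous, the functions that occur are, up to Lebesgue null sets, exactly the Riemann integrable ones. For general marginals, $K-1$ coordinates can be arbitrary bounded Borel functions, even if the paths have uniformly bounded derivatives of each order. If the marginal median is unique at every time, these coordinates range exactly over the bounded functions of Baire class one. In neither statement can $K-1$ be replaced by $K$. A maximizer of Baire class two always exists, and for $K\ge2$ this class is optimal, also for the simplicial depth. Finally, we construct an estimator that, for every distribution, almost surely approaches the set of marginal Tukey medians at all times simultaneously. For $K\ge2$ the sample median lacks this property, and no estimator achieves it uniformly in time.

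**Mathematics Subject Classification.** 62G20, 62H99, 26A21, 54C65.

**Keywords and phrases.** Baire class, functional data, generalized median, integrated depth, measurable selection, Tukey median.

## 1. Introduction

A depth function orders a sample space from the center outwards, and its maximizer serves as a median. For random functions, a standard construction going back to Fraiman and Muniz [6] integrates a finite-dimensional depth over time. The resulting median selects a deepest point of the marginal distribution at almost every time. It is natural to ask how much of the regularity of the data this curve retains.

For real-valued data and the usual depths, the deepest function is essentially the pointwise median, studied by Chakraborty and Chaudhuri [2]. For vector-valued data, Claeskens *et al.* [3] obtained a continuous deepest function under semicontinuity assumptions on a set-valued map. The most general results known to us are those of Nagy, Gijbels, Omelka and Hlubinka [14]:

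- A Borel deepest function always exists (Thm. 4.6).
- It is continuous if the marginal deepest points are unique and the depth is weakly continuous at every marginal (Thm. 4.7).
- Sample generalized medians are consistent in measure (Thm. 5.4).

Real-valued examples with a discontinuous median appear in [13, 14]. These results leave a wide gap between a jump and an arbitrary Borel function.

In this paper we show how far the three theorems can be improved. Our contributions are as follows.

1. For the halfspace and the simplicial depth, "Borel" can be replaced by "Baire class two", and under uniqueness by "Baire class one". For $K\ge2$ both classes are optimal (Theorem 3.1, Theorem 4.5 and Example 4.6).
2. For the halfspace depth, we characterize the functions that occur as $K-1$ coordinates of a unique deepest function. Smoothness of the paths imposes no restriction on them (Theorem 4.5).
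3. We prove that a unique Tukey median is never an interior point of the set of limits of unique medians of approximating distributions. Hence $K-1$ cannot be replaced by $K$. In the plane all these limits lie on one line, which weakens the hypothesis of the continuity theorem (Theorems 5.1 and 5.3).
4. For the halfspace depth, a modified sample median is consistent at all times simultaneously, for every distribution. For $K\ge 2$ no estimator can achieve this uniformly in time (Theorems 6.2 and 6.3).

The irregularity has a simple source. Suppose one coordinate of the data is non-negative and usually zero, as precipitation is. The Tukey median then depends only on those curves for which this coordinate currently vanishes. The zero set of a smooth function, however, can be any closed set.

Section 2 fixes notation. Section 3 derives the upper bounds from classical selection theory. Section 4 contains the constructions, and Section 5 the geometric restrictions. Estimation is treated in Section 6.

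## 2. Depths and deepest functions

### 2.1. Finite-dimensional depths

For a probability measure $Q$ on $\mathbb R^K$, the halfspace depth and the simplicial depth are

$$hD(u;Q)=\inf\{Q(H): H\ni u \text{ a closed halfspace}\},\qquad sD(u;Q)=\mathsf P\big(u\in \operatorname{conv}(U_1,\dots,U_{K+1})\big),$$

where the $U_i$ are independent with law $Q$. The first formula is also used for finite measures. A maximizer of $hD(\cdot;Q)$ is a *Tukey median*. Note that every open halfspace containing $u$ has mass at least $hD(u;Q)$.

We use the following known facts. Convergence of measures is always weak convergence.

**(F1)** If $D\in\{hD,sD\}$, $u_k\to u$ and $Q_k\to Q$, then $\limsup_k D(u_k;Q_k)\le D(u;Q)$ ([12], Prop. 1; [14], proof of Thm. A.6).

**(F2)** The sets $\{u:hD(u;Q)\ge c\}$ are convex, and $\max_u hD(u;Q)\ge 1/(K+1)$ (see [5, 16]).

**(F3)** If $Q$ charges no hyperplane and $Q_k\to Q$, then $hD(\cdot;Q_k)\to hD(\cdot;Q)$ uniformly ([14], Thm. A.3).

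**(F4)** Let $Q_n$ be the empirical measure of $n$ independent observations from a law $Q$ on $\mathbb R^r$. Then, with the supremum taken over closed halfspaces ([4], Chaps. 12 and 13),

$$\mathsf P\big(\sup\nolimits_H|Q_n(H)-Q(H)|>\varepsilon\big)\le 8(n+1)^{r+1}e^{-n\varepsilon^2/32}.$$

### 2.2. Deepest functions

Let $X\sim P$ be a random continuous function $[0,1]\to\mathbb R^K$, and write $\|X\|=\sup_t|X(t)|$. The law $P_t$ of $X(t)$ depends continuously on $t$. Given $D\in\{hD,sD\}$ and a Borel probability measure $\mu$ on $[0,1]$, put

$$FD(x;P)=\int D(x(t);P_t)\,d\mu(t),\qquad m(t)=\sup_u D(u;P_t),\qquad M(t)=\{u:D(u;P_t)=m(t)\}.$$

A *deepest function* is a function $f$ with $f(t)\in M(t)$ for all $t$. A Borel function $x$ maximizes $FD$ exactly when $x(t)\in M(t)$ for $\mu$-almost all $t$. We call $f$

- *the unique deepest function* if $M(t)=\{f(t)\}$ for all $t$;
- *the unique generalized median* if $M(t)=\{f(t)\}$ for $\mu$-almost all $t$.

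We call $P$ *smooth* if it is concentrated on a set of $C^\infty$ functions whose derivatives of each order $r\ge0$ are uniformly bounded. A set-valued map is *bounded* if all its values lie in one ball.

**Lemma 2.1.** *For $D\in\{hD,sD\}$ and every $P$, the map $M$ is bounded and has non-empty compact values.*

*Proof.* Both depths satisfy $D(u;P_t)\le (K+1)\,\mathsf P(\|X\|\ge|u|)$. In view of (F1), it suffices to bound $m$ away from zero. For $hD$ this is (F2).

For $sD$, take $u$ with $hD(u;P_t)\ge1/(K+1)$. By (F4) there is $n>K$, depending only on $K$, such that with probability at least $1/2$ the point $u$ has positive halfspace depth in a sample of size $n$ from $P_t$. It then lies in the convex hull of the sample. Carathéodory's theorem gives $\binom{n}{K+1}sD(u;P_t)\ge1/2$. □

## 3. Baire class of the deepest function

A function $[0,1]\to\mathbb R^K$ is of *Baire class one* if it is a pointwise limit of continuous functions. It is of *Baire class two* if it is a pointwise limit of functions of class one. Equivalently, the preimages of open sets are $F_\sigma$ sets, respectively $G_{\delta\sigma}$ sets. A function of class one has a point of continuity in every interval. See [8], Section 24.

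The following property of a set-valued map $S$ will be central.

**(G)** For every open set $U$, the set $\{t:S(t)\subset U\}$ is an $F_\sigma$ set.

For a single-valued map, (G) says that it is of Baire class one.

**Theorem 3.1.** *Let $D\in\{hD,sD\}$ and let $P$ be arbitrary. Then $M$ satisfies* (G), *and there is a bounded deepest function of Baire class two. A unique deepest function is of Baire class one.*

*Proof.* Let $B$ be a closed ball containing all the sets $M(t)$. For compact $C\subset B$, (F1) shows that $m_C(t)=\max_{u\in C}D(u;P_t)$ is upper semicontinuous; we set $m_\emptyset=-\infty$. Hence

$$\{t:M(t)\subset U\}=\bigcup_{q\in\mathbb Q}\{m_{B\setminus U}<q\}\cap\{m_B\ge q\}$$

is an $F_\sigma$ set. This proves (G) and the last assertion.

By (G), the set $\{t:M(t)\cap C\ne\emptyset\}$ is $G_\delta$ for closed $C$. Therefore $\{t:M(t)\cap U\neq\emptyset\}$ is $G_{\delta\sigma}$ for open $U$.

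We now use the theorem of Kuratowski and Ryll-Nardzewski [10]. Let $\mathcal L$ be an algebra of sets and $\mathcal L_\sigma$ the family of countable unions of its members. The theorem says that if $M$ has non-empty closed values in a Polish space, and $\{t:M(t)\cap U\ne\emptyset\}\in\mathcal L_\sigma$ for all open $U$, then $M$ has a selection $f$ with $f^{-1}(U)\in\mathcal L_\sigma$ for all open $U$. Take for $\mathcal L$ the sets that are both $G_{\delta\sigma}$ and $F_{\sigma\delta}$. Then $\mathcal L_\sigma$ consists of the $G_{\delta\sigma}$ sets, and $f$ is of class two. □

**Remark 3.2.** Theorem 4.6 of [14], which rests on [1], assumes semicontinuity of the depth in $u$ only. In that generality no bound on the Baire class is possible. For a Borel function $g$, let $D(\cdot;Q)$ be the indicator of the point $g(q)$, where $q$ is the smallest median of $Q$. Then $g$ is the unique deepest function of $X(t)=t$.

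## 4. Which functions are deepest

Both constructions in this section use random simplices. On $\mathbb R^d$ fix linear functionals $\ell_0,\dots,\ell_d$ that sum to zero, any $d$ of which are linearly independent. For $b\in\mathbb R^{d+1}$ with $\sum_j b^{(j)}<0$, the set

$$\Delta(b)=\{u:\ell_j(u)\ge b^{(j)},\ j=0,\dots,d\}$$

is a simplex. Its $j$th vertex is the solution of $\ell_i(u)=b^{(i)}$, $i\ne j$.

**Lemma 4.1.** *Let $\Delta$ be a random simplex of this form, and let $\nu$ be the law of a uniformly chosen vertex of $\Delta$. Suppose that $p\in\Delta$ almost surely, and that $\mathsf P(\operatorname{diam}\Delta<\varepsilon)>0$ for all $\varepsilon>0$. Then $p$ is the unique Tukey median of $\nu$, and $hD(p;\nu)\ge1/(d+1)$.*

*Proof.* A closed halfspace containing $p$ contains a vertex of $\Delta$, which gives the lower bound.

Let $u\ne p$, and choose $j$ with $\ell_j(u)>\ell_j(p)$. At every vertex other than the $j$th we have $\ell_j\le\ell_j(p)$. So the halfspace $\{\ell_j\ge\ell_j(u)\}$ contains at most one vertex, and it contains none if $\Delta$ is small enough. Its mass is therefore less than $1/(d+1)$. □

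### 4.1. Absolutely continuous marginals and real-valued data

**Theorem 4.2.** *Let $D=hD$, and let $K\ge1$ and $\mu$ be arbitrary. For a Borel function $f:[0,1]\to\mathbb R^K$ the following are equivalent.*

(a) *$f$ is the unique generalized median of some $P$ with absolutely continuous marginals.*

(b) *$f$ agrees $\mu$-almost everywhere with a bounded function that is continuous at $\mu$-almost every point.*

*For $K=1$, absolute continuity may be omitted from* (a).

For Lebesgue measure, (b) says that $f$ agrees almost everywhere with a Riemann integrable function.

*Proof.* Assume (a). By (F3) the function $m$ is continuous, so by (F1) the graph of $M$ is closed. For $K=1$ the graph is closed for every $P$, because $M(t)=\{u:hD(u;P_t)\ge1/2\}$ is the set of ordinary medians. As $M$ is bounded, every deepest function is then continuous at each $t$ for which $M(t)$ is a singleton. This gives (b).

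Conversely, let $g$ be the function in (b). For $k\ge1$ and $j=0,\dots,K$, put

$$b_k^{(j)}(t)=\inf_s\{\ell_j(g(s))+k|s-t|\}.$$

These functions are continuous and do not exceed $\ell_j\circ g$. At every continuity point $t$ of $g$ they tend to $\ell_j(g(t))$ as $k\to\infty$.

Let $\kappa,J,V$ be independent, where $\kappa$ charges every positive integer, $J$ is uniform on $\{0,\dots,K\}$, and $V$ is uniform on $(0,1)^{K+1}$. Let $X(t)$ be the $J$th vertex of $\Delta(b_\kappa(t)-V)$. Given $(\kappa,J)$, this point is uniform on a parallelepiped, so $P_t$ is absolutely continuous. Lemma 4.1 gives $M(t)=\{g(t)\}$ at every continuity point of $g$. □

### 4.2. General marginals

Let $1\le d<K$, and identify $\mathbb R^d$ with $L=\mathbb R^d\times\{0\}\subset\mathbb R^K$. We need an elementary observation on the depth along a face of the support; see [11, 15] for related results.

**Lemma 4.3.** *Let $Q$ be concentrated on $L\cup\{y:y^{(K)}>0\}$, and let $\nu$ be its restriction to $L$, viewed as a measure on $\mathbb R^d$. Then $hD(u;Q)=hD(u;\nu)$ for $u\in L$, and $hD(u;Q)\le 1-Q(L)$ for $u\notin L$.*

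*Proof.* Let $u\in L$. A closed halfspace containing $u$ meets $L$ in a closed halfspace of $L$ or in all of $L$. Thus $hD(u;Q)\ge hD(u;\nu)$.

For a unit vector $v\in L$, the $Q$-mass of $\{y:\langle v,y-u\rangle\ge Ny^{(K)}\}$ tends to $\nu\{y:\langle v,y-u\rangle\ge0\}$ as $N\to\infty$. This gives the opposite inequality.

Finally, a point outside $L$ lies in a closed halfspace disjoint from $L$. □

**Proposition 4.4.** *Let $1\le d<K$. Let $S$ be a bounded map satisfying* (G) *whose values are non-empty compact subsets of $\mathbb R^d$. Then there is a smooth $P$ such that $M(t)=S(t)$ in each of the following cases:*

(i) *$D=hD$ and $S(t)$ is a singleton;*

(ii) *$D\in\{hD,sD\}$, $d=1$, and $S(t)$ is an interval, possibly degenerate.*

*Proof.* Choose a rational vector $b_0$ such that all the sets $S(t)$ lie in the interior of $\Delta(b_0)$, and put $F_0=[0,1]$. For each rational $b$ with $\Delta(b)\subset\Delta(b_0)$, use (G) to write $\{t:S(t)\subset\operatorname{int}\Delta(b)\}$ as a countable union of closed sets $F$. Enumerate all the resulting pairs $(b,F)$ as $(b_k,F_k)$, $k\ge1$.

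For each $t$, the simplices $\Delta(b_k)$ with $t\in F_k$ are then exactly the simplices $\Delta(b)\subset\Delta(b_0)$, $b$ rational, that contain $S(t)$ in their interior.

Let $\varphi_k\ge0$ be a $C^\infty$ function with zero set $F_k$, scaled so that its derivatives of orders $0,\dots,k$ are bounded by one. Put $\varepsilon=1/(10(K+1))$. Take independent random variables $\kappa,J,V$ such that

- $\kappa$ charges every $k\ge0$, and $\mathsf P(\kappa=0)=1-\varepsilon$;
- $J$ is uniform on $\{0,\dots,d\}$;
- $V$ is uniform on $(0,1)^{d+1}$.

Let $\xi$ be the $J$th vertex of $\Delta(b_\kappa-V)$, and define

$$X(t)=\big(\xi,0,\dots,0,\varphi_\kappa(t)\big).\tag{4.1}$$

The law $P$ of $X$ is smooth.

Fix $t$, and let $\nu$ be the restriction of $P_t$ to $L$. Up to the factor $\mathsf P(t\in F_\kappa)\ge1-\varepsilon$, the measure $\nu$ is the conditional law of $\xi$ given $t\in F_\kappa$. A point $u\notin L$ can lie in a convex hull only if one of the spanning points is outside $L$. Together with Lemma 4.3 this gives

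$$hD(u;P_t)\le\varepsilon,\qquad sD(u;P_t)\le(K+1)\varepsilon=1/10\qquad\text{for }u\notin L.\tag{4.2}$$

*Part (i).* Let $S(t)=\{p\}$. Given $t\in F_\kappa$, the simplex $\Delta(b_\kappa-V)$ contains $p$, and it is arbitrarily small with positive probability. By Lemmas 4.1 and 4.3, $p$ is the only maximizer of $hD(\cdot;P_t)$ on $L$. Its depth is at least $(1-\varepsilon)/(d+1)>\varepsilon$. So $M(t)=\{p\}$ by (4.2).

*Part (ii).* Let $S(t)=[a,c]$, and write $\nu(L)=2\sigma$, so that $\sigma\ge0.45$. The measure $\nu$ has no atoms, and it gives mass $\sigma$ to each of $(-\infty,a)$ and $(c,\infty)$. It charges $(a-\delta,a)$ and $(c,c+\delta)$ for every $\delta>0$. Hence $l=\nu((-\infty,u])$ equals $\sigma$ exactly when $u\in[a,c]$.

A point $u\in L$ lies in the convex hull of a sample from $P_t$ if and only if it lies in the convex hull of the sample points in $L$. Thus, for $u\in L$,

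$$hD(u;P_t)=\min\{l,2\sigma-l\},$$

$$sD(u;P_t)=1-(1-l)^{K+1}-(1-2\sigma+l)^{K+1}+(1-2\sigma)^{K+1}.$$

The second expression is strictly concave in $l$ and symmetric about $\sigma$. So both expressions are maximal only at $l=\sigma$. The first maximum is $\sigma$. The second is at least $2\sigma^2$, the probability that the first two sample points lie in $L$ on opposite sides of $u$. Both exceed the bounds in (4.2). □

We can now state the main theorem. Let $\pi_d$ denote the projection of $\mathbb R^K$ onto the first $d$ coordinates.

**Theorem 4.5.** *Let $K\ge2$. Let either $D=hD$ and $d=K-1$, or $D=sD$ and $d=1$.*

(i) *A function $g:[0,1]\to\mathbb R^d$ equals $\pi_d\circ f$ for the unique deepest function $f$ of some $P$ if and only if $g$ is bounded and of Baire class one.*

(ii) *Let $\mu$ be arbitrary. A Borel function $g:[0,1]\to\mathbb R^d$ agrees $\mu$-almost everywhere with $\pi_d\circ f$ for the unique generalized median $f$ of some $P$ if and only if $g$ is $\mu$-essentially bounded.*

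(iii) *A map $S$ whose values are non-empty compact intervals equals $t\mapsto\pi_1(M(t))$ for some $P$ if and only if $S$ is bounded and satisfies* (G).

*In all three cases $P$ can be taken smooth, with the remaining coordinates of $f$, or of the points of $M(t)$, equal to zero.*

*Proof.* Necessity follows from Lemma 2.1 and Theorem 3.1. For (iii), note that $\pi_1(M(t))\subset U$ means $M(t)\subset\pi_1^{-1}(U)$. Sufficiency in (i) and (iii) is Proposition 4.4.

For (ii), we may assume that $g$ takes values in a closed ball $B$. By Lusin's theorem there are closed sets $C_i$, with $\mu(\bigcup_iC_i)=1$, such that the restriction of $g$ to each $C_i$ is continuous. Put $S(t)=\{g(t)\}$ for $t\in\bigcup_iC_i$, and $S(t)=B$ otherwise.

Let $U$ be open. The set $\{t:S(t)\subset U\}$ equals $[0,1]$ if $B\subset U$. Otherwise it equals $\bigcup_i(C_i\cap g^{-1}(U))$. In both cases it is $F_\sigma$, so Proposition 4.4 applies. □

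In (4.1) the coordinates in which the median follows $g$ are constant along every sample path. All the motion of the median is caused by the last coordinate.

**Example 4.6.** Let $K\ge2$, let $D\in\{hD,sD\}$, and let $\mu$ be Lebesgue measure. Take a Borel set $E$ such that both $E$ and its complement have positive measure in every interval. Theorem 4.5 gives a smooth $P$ whose unique generalized median is $(1_E,0,\dots,0)$.

*Every maximizer of $FD(\cdot;P)$ is then discontinuous at every point.* In particular none is of Baire class one, so class two in Theorem 3.1 is optimal.

By Theorem 4.6 of [14], there are continuous functions $x_k$ whose integrated depths tend to the maximum. For this $P$, no such sequence converges at all points of an interval. Indeed, by Fatou's lemma and (F1), its limit would lie in $M(t)$ for almost all $t$ in that interval, and it would also be of class one there.

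**Example 4.7.** Apply Theorem 4.5 (ii) with $K=2$ to the indicator of the rationals, taking for $\mu$ a mixture of Lebesgue measure and atoms at all rationals of $[0,1]$. We obtain a smooth $P$ whose marginal median is $(0,0)$ at Lebesgue almost every time and $(1,0)$ at every rational time. Interpolating the exact marginal medians on ever finer equidistant grids therefore always returns the wrong curve.

## 5. Restrictions on the last coordinate

From now on $D=hD$. Let $Q$ have a unique Tukey median $p$, and write $h=hD(\cdot;Q)$. Denote by $Z(Q)$ the set of all limits $\lim_k p_k$, where $Q_k\to Q$ and $p_k$ is the unique Tukey median of $Q_k$. This set is closed, because weak convergence is metrizable.

If $Q$ charges no hyperplane, then $Z(Q)=\{p\}$; this is the setting of Mizera and Volauf [12]. We assume nothing of this kind. Our proofs cover sets by halfspaces of small mass, an idea that underlies the ray basis theorem [5, 11, 16].

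We shall use the following consequence of the portmanteau theorem. If $Q_k\to Q$, $O$ is open, and every compact subset of $O$ lies in $W_k$ for all large $k$, then

$$\liminf\nolimits_k Q_k(W_k)\ge Q(O).\tag{5.1}$$

In particular, (5.1) applies to halfspaces $W_k$ whose unit normals and boundary points converge, with $O$ the limiting open halfspace.

### 5.1. Arbitrary dimension

**Theorem 5.1.** *If a probability measure $Q$ on $\mathbb R^K$ has a unique Tukey median $p$, then $p$ is not an interior point of $Z(Q)$.*

*Proof.* Let $\lambda$ be the supremum of those $c$ for which $\{h\ge c\}$ has an interior point. Take $q\in Z(Q)$ with corresponding sequences $Q_k$ and $p_k$, and put $m_k=hD(p_k;Q_k)$. We claim that

$$\max\{\lambda,1/(K+1)\}\le\liminf\nolimits_k m_k\le\limsup\nolimits_k m_k\le h(q).\tag{5.2}$$

By (F1) and (F2), only the bound by $\lambda$ needs proof. If $h\ge c$ near a point $u$, then every open halfspace with $u$ on its boundary has $Q$-mass at least $c$. By (5.1) and compactness of the sphere, $\liminf_k hD(u;Q_k)\ge c$. This proves (5.2).

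Suppose now that $Z(Q)$ contains the open ball $B(p,2\rho)$. By (5.2), on this ball $h$ is positive and at least $\lambda$. Uniqueness of the median gives $h(p)>\lambda$.

*Step 1: choice of a limit point.* The convex set $\{h>\lambda\}$ contains no $K+1$ affinely independent points. Otherwise $h$ would be bounded below on their convex hull by a constant larger than $\lambda$. So this set lies in a hyperplane $\Pi$, which passes through $p$.

Since $h>0$ on a ball, $Q$ is not concentrated on $\Pi$. Choose $z\notin\Pi$ in the support of $Q$, and choose $\delta>0$ so small that

$$q=p-\delta(z-p)\in B(p,\rho).$$

Then $q\in Z(Q)\setminus\Pi$, so $h(q)=\lambda$. For the sequences corresponding to $q$, (5.2) gives $m_k\to\lambda$.

*Step 2: covering a neighborhood of $z$.* Let $B$ be the closed ball with center $z$ and radius $r$, where $0<r<\min\{\rho,|z-q|\}$. For large $k$, the ball $B_k=p_k+(B-p_k)/k$ does not contain $p_k$.

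By uniqueness of $p_k$, each point of $B_k$ lies in an open halfspace of $Q_k$-mass less than $m_k$. No such halfspace contains $p_k$. Finitely many of these halfspaces $H$ cover $B_k$. By Helly's theorem, applied to the convex sets $B_k\setminus H$, at most $K+1$ of them suffice.

A halfspace that contains $p_k+(y-p_k)/k$ but not $p_k$ also contains $y$. So the same halfspaces cover $B$, and one of them, say $H_k$, satisfies

$$Q_k(H_k)<m_k,\qquad Q_k(H_k\cap B)\ge Q_k(B)/(K+1).$$

*Step 3: passing to the limit.* The halfspace $H_k$ meets $B_k$ and misses $p_k$, so its boundary contains a point that tends to $q$. Along a subsequence, the inner unit normals of $H_k$ converge to some $v$. By (5.1),

$$Q\{y:\langle v,y-q\rangle>0\}\le\lambda<h(p).$$

Hence $\langle v,p-q\rangle\le0$. As $z-q$ is a positive multiple of $p-q$, also $\langle v,z-q\rangle\le0$.

It follows that the open halfspace $O=\{y:\langle v,y-q\rangle>r\}$ is disjoint from $B$. It contains the point $q+\rho v\in B(p,2\rho)$, so $Q(O)\ge\lambda$. Applying (5.1) to $H_k\cap O$ and to $B$, we get

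$$\lambda\ge\liminf\nolimits_k Q_k(H_k)\ge Q(O)+\frac{Q(\operatorname{int}B)}{K+1}>\lambda,$$

a contradiction. □

**Corollary 5.2.** *Let $D=hD$, let $K\ge1$, and let $\mu$ be Lebesgue measure. Some bounded function $[0,1]\to\mathbb R^K$ of Baire class one is not the unique deepest function of any $P$. Some bounded Borel function $[0,1]\to\mathbb R^K$ is not the unique generalized median of any $P$.*

*Proof.* For the first claim, let $f$ be bounded and continuous on $(0,1]$, with $f(0)=0$, and let every point of the unit ball be a limit point of $f(t)$ as $t\downarrow0$. This function is of class one. If it were the unique deepest function of $P$, then $Z(P_0)$ would contain the unit ball, contrary to Theorem 5.1.

For the second claim, partition $[0,1]$ into Borel sets $E_1,E_2,\dots$, each of positive measure in every interval. Put $f=q_i$ on $E_i$, where $(q_i)$ is a dense sequence in the open unit ball. Suppose that $M(t)=\{f(t)\}$ for almost all $t$, and fix one such $t$. Every $q_i$ is the unique median at times arbitrarily close to $t$. So $Z(P_t)$ contains the unit ball, which has $f(t)$ in its interior. This again contradicts Theorem 5.1. □

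### 5.2. The plane

**Theorem 5.3.** *Let a probability measure $Q$ on $\mathbb R^2$ have a unique Tukey median $p$, and let $q\in Z(Q)\setminus\{p\}$. Then both open halfplanes bounded by the line through $p$ and $q$ have mass less than $h(q)$. Consequently, $Z(Q)$ is contained in a line.*

*Proof.* By affine invariance we may take $q=(0,0)$ and $p=(1,0)$. Let $A^+$ and $A^-$ be the masses of the open upper and lower halfplanes, and let $w$ be the mass of the open positive horizontal half-axis. Letting the boundary of a halfplane through $p$ tend to the horizontal axis shows that

$$A^\pm+w\ge h(p)>h(q).$$

Suppose that $A^+\ge h(q)$; the other case is symmetric. Then there is $\theta\in(0,1)$ with

$$A^++\theta w>h(q),\qquad A^-+(1-\theta)w>h(q).\tag{5.3}$$

Indeed, any $\theta$ works if $w=0$, and a small $\theta$ works if $w>0$.

Let $Q_k,p_k,m_k$ correspond to $q$ as before. Consider the cones

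$$\Gamma_k=\{p_k+s(1,\tau):s>0,\ |\tau|\le\varepsilon_k\}.$$

By (5.1), we can let $\varepsilon_k\to0$ so slowly that $\liminf_k Q_k(\Gamma_k)\ge w$. Choose $\tau_k\in[-\varepsilon_k,\varepsilon_k]$ so that the part $\Gamma_k^+$ with $\tau\ge\tau_k$ has mass at least $\theta Q_k(\Gamma_k)$, and the part $\Gamma_k^-$ with $\tau\le\tau_k$ has mass at least $(1-\theta)Q_k(\Gamma_k)$. Put $e_k=(1,\tau_k)$.

Fix $k$. For $\delta>0$, the point $p_k+\delta e_k$ lies on the boundary of a closed halfplane of $Q_k$-mass less than $m_k$. This halfplane misses $p_k$, so it contains $p_k+se_k$ for all $s\ge\delta$. Let $\delta\to0$ along a sequence for which the inner unit normals converge to some $v_k$. Then $\langle v_k,e_k\rangle\ge0$, and Fatou's lemma shows that

$$W_k=\{y:\langle v_k,y-p_k\rangle>0\}\cup\{p_k+se_k:s>0\}$$

has $Q_k$-mass at most $m_k$. Sets of this kind are closely related to the flag halfspaces of [15].

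Along a subsequence $v_k\to v$, and $\langle v,p\rangle\ge0$. By (5.1) and (5.2), $Q\{y:\langle v,y\rangle>0\}\le h(q)<h(p)$, so $\langle v,p\rangle\le0$. Hence $v=(0,\pm1)$.

Suppose $v=(0,1)$. For large $k$ the second coordinate of $v_k$ is positive, so $\Gamma_k^+\subset W_k$. Moreover, each compact subset of the open upper halfplane eventually lies in $W_k\setminus\Gamma_k$. Therefore

$$h(q)\ge\liminf\nolimits_k Q_k(W_k)\ge A^++\theta w.$$

If $v=(0,-1)$, the same argument gives $h(q)\ge A^-+(1-\theta)w$. Both inequalities contradict (5.3).

Finally, if $q,q'\in Z(Q)$ were not collinear with $p$, the first assertion would give both $h(q')<h(q)$ and $h(q)<h(q')$. □

**Corollary 5.4.** *Let $K=2$ and $D=hD$, and let $P$ have a unique deepest function $f$. Then $f$ is continuous at every $t$ for which no region $\{u:hD(u;P_t)\ge c\}$ is a non-degenerate line segment.*

*Proof.* If $f$ is discontinuous at $t$, then by boundedness $Z(P_t)$ contains a point $q\ne f(t)$. By Theorem 5.3, the region at level $hD(q;P_t)>0$ lies in a line. It is compact and convex, and it contains $q$ and $f(t)$. □

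For the planar halfspace depth this strengthens Theorem 4.7 of [14]. The weak continuity assumed there, applied to translates of $P_t$, makes $hD(\cdot;P_t)$ continuous. All regions below the maximal level then have interior points.

The next example shows that in $\mathbb R^3$ the set $Z(Q)$ need not lie in a plane.

**Example 5.5.** Let $v_0,v_1,v_2\in\mathbb R^2$ be unit vectors with sum zero, and let $v_j^\perp$ be their rotations by a right angle. For $0\le s<1/4$, let $\nu_s$ put weight $3$ at each of the six points $(v_j,\pm1)$, and weight $1$ at each of the six points $(\pm v_j^\perp-sv_j,0)$. Direct evaluation gives

$$\nu_s\{y:\langle (v_j,\beta),y\rangle>\gamma\}=8\qquad\text{for }|\beta|<1/4,\quad -s\le\gamma<1/4.\tag{5.4}$$

Consider $\nu_0$ and an open halfspace bounded by a plane through the origin. It contains at least two heavy points. It contains at least two light points, unless its normal is vertical, in which case it contains three heavy points. So its weight is at least $8$. Its closure contains at least three light points, and has weight at least $9$. For $s=\gamma=0$ the halfspaces in (5.4) cover $\mathbb R^3\setminus\{0\}$. Hence the origin is the unique Tukey median of $Q=\nu_0/24$.

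By compactness of the sphere there is $\eta\in(0,1/4)$ such that $hD(q;\nu_s)\ge8$ whenever $|q|<\eta$ and $s<\eta$. Take such a point $q=(a,c)$ with $|a|<c/8$, let $0<s<\eta$, and put $\beta_j=-\langle v_j,a\rangle/c$.

The six vectors $(v_j,\beta_j\pm s/2)$ span $\mathbb R^3$ and sum to zero. So the open halfspaces with these inner normals and with $q$ on the boundary cover $\mathbb R^3\setminus\{q\}$. Each has weight $8$ by (5.4). Thus $q$ is the unique Tukey median of $\nu_s+s\delta_q$. Normalizing and letting $s\to0$ gives $q\in Z(Q)$. Hence $Z(Q)$ has interior points.

## 6. Consistency at all times

Let $X_1,X_2,\dots$ be independent with law $P$, and let $D=hD$. Theorem 5.4 of [14] gives convergence of sample generalized medians in measure. Marginal empirical measures with atoms can behave non-uniformly in time, as is known from the study of non-integrated depths [7, 9]. The following example shows that this also affects the median.

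### 6.1. The sample median

**Example 6.1.** Let $\varphi\ge0$ be a $1$-periodic $C^\infty$ function whose zero set is nowhere dense and has measure $3/4$ in each period. Let $U$ be uniform on $[0,1]$. Let $X$ be one of the curves

$$(-2,0),\qquad(0,0),\qquad(1,\varphi(t+U)),\qquad(2,0),$$

chosen independently of $U$ with probabilities $0.35$, $0.1$, $0.2$ and $0.35$. For $K>2$, insert zero coordinates.

At every time, $P_t$ puts masses $0.35$, $0.1$, $0.15$ and $0.35$ at the points $-2,0,1,2$ of the horizontal axis. By Lemma 4.3, the unique deepest function is the constant $(1,0)$.

By Baire's theorem, there is a dense $G_\delta$ set of times at which none of the curves $X_i$ of the third type touches the axis. At these times the empirical masses on the axis are the relative frequencies of the other three types. Lemma 4.3 and the law of large numbers show that almost surely, for all large $n$, the sample Tukey median at all these times is $(0,0)$.

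### 6.2. An estimator that converges everywhere

The failure in Example 6.1 occurs because observations narrowly miss a hyperplane that carries mass. We therefore replace each observed value by a small ball. Put

$$r_n(x)=\sup_{|s-s'|\le1/n}|x(s)-x(s')|.$$

For $s$ in the grid $G_n=\{0,1/n,\dots,1\}$ define

$$D_n(u,s)=\min_{|v|=1}\frac1n\,\#\{i\le n:\langle v,X_i(s)-u\rangle+r_n(X_i)\ge0\}.$$

This function takes finitely many values. Let $\hat x_n(s)$ be any maximizer of $D_n(\cdot,s)$, and extend $\hat x_n$ to $[0,1]$ by linear interpolation.

**Theorem 6.2.** *For every $K$ and every $P$, almost surely*

$$\operatorname{dist}(\hat x_n(t),M(t))\to0\qquad\text{for all }t\in[0,1].$$

*If $P$ has a unique deepest function and $m$ is continuous, the convergence is almost surely uniform.*

By (F3), $m$ is continuous when no marginal charges a hyperplane.

*Proof.* Put

$$\bar D_n(u,s)=\inf_{|v|=1}\mathsf P\big(\langle v,X(s)-u\rangle+r_n(X)\ge0\big).$$

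The events in this formula state that $(X(s),r_n(X))$ lies in a closed halfspace of $\mathbb R^{K+1}$. Apply (F4) with $\varepsilon=n^{-1/4}$ at each of the $n+1$ grid points. By the Borel–Cantelli lemma, almost surely

$$\eta_n=\max_{s\in G_n}\sup_u|D_n(u,s)-\bar D_n(u,s)|\to0.$$

We work on this event, which does not depend on $t$.

If $|s-t|\le1/n$, then $|X(s)-X(t)|\le r_n(X)$, and hence $\bar D_n(u,s)\ge hD(u;P_t)$ for all $u$. Therefore

$$\bar D_n(\hat x_n(s),s)\ge m(t)-2\eta_n\qquad\text{for }s\in G_n,\ |s-t|\le1/n.\tag{6.1}$$

Fix $t$, take $s_n\in G_n$ with $|s_n-t|\le1/n$, and put $u_n=\hat x_n(s_n)$. Since $\bar D_n(u,s)\le\mathsf P(3\|X\|\ge|u|)$, the sequence $u_n$ is bounded by (6.1) and (F2). Suppose $u_n\to u$ along a subsequence. For each unit vector $v$, continuity of the paths, Fatou's lemma and (6.1) give, along this subsequence,

$$\mathsf P\big(\langle v,X(t)-u\rangle\ge0\big)\ge\limsup\nolimits_n\mathsf P\big(\langle v,X(s_n)-u_n\rangle+r_n(X)\ge0\big)\ge m(t).$$

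Thus $u\in M(t)$, and so $\operatorname{dist}(u_n,M(t))\to0$. This holds for both grid points adjacent to $t$. Since $M(t)$ is convex, it also holds for the interpolated value $\hat x_n(t)$.

Now let $f$ be the unique deepest function, and let $m$ be continuous. If $t_n\to t$, we can use (6.1) at $t_n$, because $m(t_n)\to m(t)$. The same argument gives $\hat x_n(t_n)\to f(t)$. On a compact interval, this continuous convergence implies uniform convergence. □

### 6.3. Impossibility of uniform convergence

In the last theorem the estimator need not be continuous in $t$. We only require its value at each $t$ to be a measurable function of $X_1,\dots,X_n$.

**Theorem 6.3.** *Let $K\ge2$. For every sequence of estimators $\tilde x_n$ there is a smooth $P$ with a unique deepest function $f$ such that, almost surely, $\sup_t|\tilde x_n(t)-f(t)|\ge1/2$ for all $n$.*

*Proof.* We write the proof for $K=2$; for larger $K$, insert zero coordinates. Let $F_1,F_2,\dots\subset(0,1)$ be disjoint non-degenerate closed intervals with midpoints $t_k$. Put $F_0=[0,1]\setminus\bigcup_{k\ge1}\operatorname{int}F_k$, and choose $\varphi_k$ with zero set $F_k$ as in the proof of Proposition 4.4.

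For $\theta\in\{0,1\}^{\mathbb N}$, let $P^\theta$ give

- mass $0.35$ to each of the constant curves $(\pm2,0)$;
- mass $0.2$ to the curve $(1/2,\varphi_0)$;
- mass $0.1\cdot2^{-k}$ to the curve $(\theta_k,\varphi_k)$, for each $k\ge1$.

This law is smooth. By Lemma 4.3 it has a unique deepest function, equal to $(1/2,0)$ on $F_0$ and to $(\theta_k,0)$ on $\operatorname{int}F_k$.

Draw the $\theta_k$ as independent fair bits. Given $X_1,\dots,X_n$, all but finitely many of them are still independent fair bits. For these $k$, the events $|\tilde x_n(t_k)-(\theta_k,0)|\ge1/2$ are conditionally independent, each with conditional probability at least $1/2$. So almost surely one of them occurs, and this holds for all $n$ simultaneously. Fubini's theorem yields a fixed $\theta$ with the required property. □
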